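\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\vars}{\operatorname{vars}}
\newcommand{\key}{\operatorname{key}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\gen}{\operatorname{gen}}
\newcommand{\hcw}{\operatorname{hcw}}
\newcommand{\subw}{\operatorname{subw}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\BCQ}{\mathrm{BCQ}}
\newcommand{\pBCQ}{p\text{-}\mathrm{BCQ}}
\newcommand{\FPT}{\mathsf{FPT}}
\newcommand{\Wone}{\mathsf{W[1]}}
\newcommand{\cQ}{\mathcal{Q}}

\title{A Dichotomy for Conjunctive Queries\\ with Primary Keys and Non-Key Degree 2}
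\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known characterisations of tractable conjunctive query answering do not account for primary keys. We give one that does, for recursively enumerable classes of chased queries in which every non-key variable occurs in at most two atoms. Arities may be unbounded, and keys may be composite and may depend on each other cyclically. Assuming $\FPT\neq\Wone$, such a class is fixed-parameter tractable exactly when its cores have bounded key-aware submodular width. If the class also has bounded incidence degeneracy, in particular if it has degree 2, this coincides with polynomial-time solvability and with bounded hyperclosure width of the cores. The same proof extends Grohe's theorem to equality-free queries with function symbols over signatures of bounded arity. The lower bounds follow from an excluded jigsaw theorem that respects keys and has polynomial bounds. In contrast to the situation without keys, degree 2 is a real boundary: both the excluded jigsaw theorem and the characterisation by hyperclosure width fail for degree 3.
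\end{abstract}

\section{Introduction}

Deciding whether a conjunctive query (CQ) has an answer in a database is NP-complete~\cite{CM77}. A long line of work asks for which classes of queries $\cQ$ the restricted problem $\BCQ(\cQ)$ is tractable, that is, solvable in polynomial time. Under standard complexity assumptions, several exact answers are known for recursively enumerable classes. For bounded arity, Grohe~\cite{Grohe07} showed that the criterion is bounded treewidth of the cores. For unbounded arity, fixed-parameter tractability is governed by submodular width~\cite{Marx13,CGLP20}. Lanzinger~\cite{Lan22} characterised tractability for queries of degree 2 and unbounded arity. His proof finds a large \emph{jigsaw}, the dual of a grid, in every degree 2 hypergraph of large generalised hypertree width. He recently extended the characterisation to bounded incidence degeneracy, which includes both bounded degree and bounded arity~\cite{Lan26}.

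All of these lower bounds are free to construct arbitrary relations. Most relations in a database, however, have a primary key, and keys can change the complexity of a query completely. Consider a query whose atoms form an $n\times n$ grid. Each atom has a left, a right, a top and a bottom variable, adjacent atoms share the variable between them, and the left and top variables form the key. The usual encoding of the clique problem copies values along rows and columns. It satisfies these keys, so the query is hard. Now remove the variables on the left and top border of the grid, except for one at the corner. The generalised hypertree width is unchanged. But the tuple chosen for the corner atom now determines all others, and the query is easy.

Two algorithms exploit this effect. Adler~\cite{Adler08} showed that bounded \emph{hyperclosure width} implies tractability. This parameter asks for a tree decomposition in which every bag is determined by a few atoms. The PANDA algorithm of Abo Khamis, Ngo and Suciu~\cite{ANS17,ANS25} gives fixed-parameter tractability under a version of submodular width that takes keys into account. This raises two questions.
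\begin{enumerate}\itshape
\item Which substructure takes the place of the grid when the database has to satisfy keys?
\item Do the key-aware width parameters mark the limits of tractability?
\end{enumerate}

The difficulty is that a reduction can no longer send a value along an arbitrary path in the query. If an atom holds the value in a non-key position, it must also hold it in its key. This requirement propagates backwards until it reaches a variable that no key determines, or runs into a cycle. The routes available to a reduction thus mix undirected with directed connectivity, and a part of a route need not be a route.

\paragraph{Contributions.}
We answer both questions for queries of \emph{non-key degree 2}. In such a query, a variable that is a non-key variable of some atom occurs in at most two atoms. A join between a foreign key and the key that it references has this form. There is no restriction on the other variables, on the arity, on the size of keys, or on cycles among keys. As is customary, queries are assumed to be chased, which is automatic without self-joins. For degree 2 our result reads as follows.

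\begin{center}
\parbox{0.88\textwidth}{\itshape Suppose that $\FPT\neq\Wone$. For a recursively enumerable class of chased queries with primary keys in which no variable occurs in more than two atoms, query answering takes polynomial time precisely when the cores have bounded hyperclosure width.}
\end{center}

Our proofs apply to the wider family of \emph{tame} classes (Definition~\ref{def:tame}). In detail, we show the following.
\begin{enumerate}
\item We introduce jigsaw embeddings that respect keys. Every recursively enumerable class whose cores admit arbitrarily large ones is $\Wone$-hard (Theorem~\ref{thm:hard}).
\item We prove an excluded jigsaw theorem. In a tame class, key-aware submodular width and the size of the largest embedded jigsaw are polynomially related. Under bounded incidence degeneracy the same holds for hyperclosure width (Theorem~\ref{thm:excl} and Lemma~\ref{lem:converse}).
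\item Assuming $\FPT\neq\Wone$, we characterise the recursively enumerable tame classes that are fixed-parameter tractable and, under bounded incidence degeneracy, those that are tractable (Theorem~\ref{thm:main}). Queries without keys are tame, so this contains the characterisations of~\cite{Grohe07,Marx13,Lan22,Lan26} described above. It also yields Grohe's theorem for equality-free queries with function symbols, and it has a counterpart for counting.
\item We show that the theory changes at degree 3 (Theorem~\ref{thm:three}). One class of degree 3 is $\Wone$-hard but has no large jigsaws. Another is tractable but has unbounded hyperclosure width.
\end{enumerate}

\paragraph{Related Work.}
We know of no earlier characterisation of the tractable query classes in the presence of composite keys. Dependencies with a single attribute on the left can be handled by extending the atoms of the query, see for instance~\cite{CK18}. Recent work on general functional dependencies concerns individual queries. It includes lower bounds and linear-time evaluation~\cite{FDPC26}, direct access~\cite{CCM26}, and the looseness of polymatroid size bounds~\cite{MR26}.

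Our upper bounds are essentially known~\cite{Adler08,CD05,ANS25}, and the lower bounds use several earlier ideas. Our routes are connected versions of the colour classes of Gottlob, Lee, Valiant and Valiant~\cite{GLVV12}. Embeddings with bounded congestion, and the cost function $b^*$ below, come from Marx~\cite{Marx13}. His lower bound assumes the Exponential Time Hypothesis. Lanzinger~\cite{Lan26} obtained $\Wone$-hardness instead by splitting values into digits, and we use the same device. Lemma~\ref{lem:interval} is a variant of the rounding theorems in~\cite{Marx13} and in the work of Korchemna et al.~\cite{KLSSX24}. The main new step is Lemma~\ref{lem:cut}. It rounds a fractional separator that blocks only the routes permitted by the keys.

\paragraph{Structure.}
Section~\ref{sec:prelim} fixes terminology. Section~\ref{sec:jigsaw} introduces channels and jigsaw embeddings and proves their hardness. Section~\ref{sec:main} contains the structure theorem and the characterisations. Section~\ref{sec:three} treats degree 3, and Section~\ref{sec:conc} concludes. The proofs of the more standard lemmas are given in the appendix.

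\section{Preliminaries}\label{sec:prelim}

We write $[n]$ for $\{1,\dots,n\}$. A \emph{weighting} is a non-negative function $y$ on a finite set, and $|y|$ is the sum of its values. See~\cite{FG06} for parameterised complexity.

\paragraph{Queries \& Hypergraphs.}
A \emph{query} $q$ is a finite non-empty set of relational atoms of positive arity without constants. A \emph{database} is a finite set of facts, given as a list. A \emph{solution} is an assignment of the variables that turns every atom into a fact of the database. The \emph{core} of $q$ is a smallest subset of $q$ to which $q$ maps homomorphically. It has a solution in the same databases as $q$, and all its endomorphisms are automorphisms.

An atom \emph{meets} a set of variables if it contains one of them. Two variables are \emph{neighbours} if they occur in a common atom. Connected sets of variables, and the components of $q-S$ for a set of variables $S$, refer to this relation. The \emph{degree} of $q$ is the largest number of atoms that share a variable. The hypergraph of $q$ has the edges $\vars(A)$ for $A\in q$. The \emph{(incidence) degeneracy} of $q$ is the least $g$ such that every non-empty subgraph of the incidence graph of this hypergraph has a vertex of degree at most $g$. It is bounded by the degree and also by the arity.

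A \emph{tree decomposition} is a tree of sets of variables, called bags, such that the variables of each atom lie in one bag and the bags containing any given variable form a subtree. The Helly property of subtrees has the following standard consequence.
\begin{quote}
(H)\quad If every two members of a family of connected sets are met by a common atom, then every tree decomposition has a bag that intersects all members.
\end{quote}

\paragraph{Keys.}
Every relation symbol comes with one set of \emph{key positions}. For a relation without a key constraint, all positions are key positions. A set of facts or atoms is \emph{legal} if no two distinct members have the same symbol and agree on its key positions. \emph{All databases and all queries in this paper are legal.} For queries this says that they have been chased. Chasing identifies variables and may raise their degree, so all our restrictions refer to the chased query.

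For an atom $A$, let $\key(A)$ be the set of variables in its key positions and let $\dep(A)=\vars(A)\setminus\key(A)$. A variable is \emph{dependent} if it lies in $\dep(A)$ for some $A$, and is a \emph{source} otherwise. The \emph{closure} $\cl(X)$ is the least superset of $X$ that contains $\vars(A)$ whenever it contains $\key(A)$.

\begin{definition}\label{def:tame}
A dependent variable is a \emph{wire} if it occurs in at most two atoms, and is \emph{shared} otherwise. For $c\geq1$, a query is \emph{$c$-tame} if every shared variable lies in $\dep(A)$ for only one atom $A$, and no atom contains more than $c$ shared variables. A class is \emph{tame} if, for some $c$, all its queries are $c$-tame.
\end{definition}

Queries of non-key degree 2 have no shared variables and are therefore tame. Subsets of a $c$-tame query, in particular its core, are $c$-tame. Passing to a subset does not increase degeneracy.

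\paragraph{Width Parameters.}
For a function $f$ on sets of variables, the \emph{$f$-width} of $q$ is the minimum over all tree decompositions of the largest value of $f$ on a bag. Let $\gen(X)$ be the least size of a set of atoms $Z$ with $X\subseteq\cl(\vars(Z))$. Following Adler~\cite{Adler08}, we call the $\gen$-width the \emph{hyperclosure width} $\hcw(q)$.

A \emph{polymatroid} is a monotone submodular function $b$ with $b(\emptyset)=0$. We write $b(v\mid X)$ for $b(X\cup\{v\})-b(X)$. A polymatroid is \emph{admissible} if $b(\vars(A))=b(\key(A))\leq1$ for every atom $A$. It then satisfies $b(\cl(X))=b(X)$. The \emph{(key-aware) submodular width} $\subw(q)$ is the supremum of the $b$-width over all admissible $b$. We have $\subw(q)\leq\hcw(q)$. Without keys, the two parameters are the usual submodular width and generalised hypertree width.

\paragraph{Query Answering.}
The problem $\BCQ(\cQ)$ asks whether a given $q\in\cQ$ has a solution in a given legal database $D$. Membership in $\cQ$ is a promise. The problem parameterised by the size of $q$ is $\pBCQ(\cQ)$. We use the following three results. The second combines the ideas of Adler with those of Chen and Dalmau, and its short proof is in the appendix.

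\begin{proposition}[\cite{ANS17,ANS25}]\label{prop:panda}
There is a computable function $\phi$ such that the existence of a solution of $q$ in a legal database of size $N$ can be decided in time $\phi(q)\,N^{\max(1,\subw(q))}(\log N)^{\phi(q)}$.
\end{proposition}

\begin{proposition}[cf.~\cite{Adler08,CD05}]\label{prop:ptime}
If the cores of $\cQ$ have bounded hyperclosure width, then $\BCQ(\cQ)$ is tractable.
\end{proposition}

\begin{proposition}[Seymour~\cite{Seymour95}]\label{prop:fvs}
Suppose that a digraph has a vertex weighting of total weight $\tau$ in which every directed cycle has weight at least $1$. Then some set of $O(\tau^2)$ vertices meets all directed cycles.
\end{proposition}

Seymour proves the stronger bound $O(\tau\log\tau\log\log\tau)$, which we do not need.

\section{Channels and Jigsaw Embeddings}\label{sec:jigsaw}

This section does not assume tameness. We first describe the sets of variables along which a reduction can transport a value.

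\begin{definition}
A \emph{channel} is a non-empty connected set $X$ of variables such that every atom that meets $X$ has a key variable in $X$.
\end{definition}

If two channels are met by a common atom, their union is a channel. The $n\times n$ jigsaw of~\cite{Lan22} has an atom for each cell of the grid $[n]^2$ and a variable for each \emph{link}, by which we mean a pair of horizontally or vertically adjacent cells. We represent each such variable by $s$ channels, each of which will carry a $1/s$ fraction of its value.

\begin{definition}\label{def:embed}
Let $n\geq2$. An \emph{$n$-jigsaw} in $q$ consists of an integer $s\geq1$, an atom $T_p$ for every cell $p\in[n]^2$, and a channel $X_{e,t}$ for every link $e$ and every $t\in[s]$, such that
\begin{enumerate}
\item $T_p$ meets $X_{e,t}$ whenever $p\in e$, and
\item every atom meets $X_{e,t}$ for at most $32s$ indices $(e,t)$.
\end{enumerate}
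Neither the atoms nor the channels have to be distinct.
\end{definition}

For a set $Y$ of variables, let $I(Y)$ be the set of indices $(e,t)$ with $X_{e,t}\cap Y\neq\emptyset$. By the definition of channels, $I(\vars(A))=I(\key(A))$ for every atom $A$. Hence $b(Y)=|I(Y)|/(32s)$ is an admissible polymatroid. We call it the polymatroid \emph{of the jigsaw}.

\begin{lemma}\label{lem:converse}
If $b$ is the polymatroid of an $n$-jigsaw in $q$, then the $b$-width of $q$ is at least $n/32$. In particular, $\hcw(q)\geq\subw(q)\geq n/32$.
\end{lemma}
\begin{proof}
For $i\in[n]$ and $t\in[s]$, let $Y_{i,t}$ be the union of the channels $X_{e,t}$ over all links $e$ within row $i$ or within column $i$. This set is connected, and $T_{(i,j)}$ meets both $Y_{i,t}$ and $Y_{j,t'}$. By (H), some bag intersects all $ns$ of these sets. They are built from disjoint sets of indices, so $b$ is at least $ns/(32s)$ on that bag.
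\end{proof}

Because the constant $32$ does not depend on $n$, jigsaws support reductions of a fixed polynomial size. In the next lemma, every element of the database is a pair whose first component is a variable of $q$. A solution is \emph{colourful} if it maps every variable $v$ to a pair with first component $v$.

\begin{lemma}\label{lem:database}
Given an $n$-jigsaw in $q$ and a graph $G$, one can construct a legal database $D$ with the following properties in time $\phi\cdot|V(G)|^{O(1)}$, where $\phi$ depends computably on $q$ and the jigsaw. Projection to first components is a homomorphism from $D$ to $q$, and the colourful solutions are in bijection with the ordered $n$-cliques of $G$.
\end{lemma}
\begin{proof}
Let $m=\lceil|V(G)|^{1/s}\rceil$ and encode the vertices of $G$ by distinct words in $[m]^s$. An assignment of digits from $[m]$ to the indices $(e,t)$ spells a word on each link $e$. It \emph{satisfies} the cell $(i,j)$ if the horizontal links at this cell all spell one vertex $u$, the vertical links all spell one vertex $u'$, and
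\[
u=u'\ \text{ if } i=j,\qquad uu'\in E(G)\ \text{ if } i\neq j .
\]
The assignments that satisfy all cells correspond bijectively to ordered $n$-cliques.

For each atom $A$, consider the maps $\alpha\colon I(\vars(A))\to[m]$ that satisfy every cell $p$ with $T_p=A$. This is meaningful by the first condition of Definition~\ref{def:embed}. For each such $\alpha$, add to $D$ the fact obtained from $A$ by replacing every variable $v$ with $(v,\alpha|_{I(\{v\})})$. Each atom contributes at most $m^{32s}\leq2^{32s}|V(G)|^{32}$ facts.

Suppose that two facts have the same symbol and agree on its key positions. Since $q$ is legal, their first components show that they stem from the same atom $A$. Since $I(\key(A))=I(\vars(A))$, their second components show that they stem from the same $\alpha$. Thus $D$ is legal.

An assignment that satisfies all cells gives a colourful solution by restriction. Conversely, in a colourful solution, two neighbours in $X_{e,t}$ assign the same digit to $(e,t)$. As $X_{e,t}$ is non-empty and connected, the solution is the restriction of a unique assignment of digits. This assignment satisfies each cell $p$ because of the atom $T_p$.
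\end{proof}

\begin{theorem}\label{thm:hard}
Let $\cQ$ be recursively enumerable, and suppose that for every $n\geq2$ the core of some query in $\cQ$ has an $n$-jigsaw. Then $\pBCQ(\cQ)$ is $\Wone$-hard.
\end{theorem}
\begin{proof}
We reduce from the clique problem. Given $(G,n)$, search exhaustively for a query $q\in\cQ$ and an $n$-jigsaw in its core $q'$. The time this takes depends only on $n$. Apply Lemma~\ref{lem:database} to $q'$ and output $(q,D)$.

Any solution of $q'$, followed by the projection to first components, is an automorphism of $q'$. Precomposing the solution with the inverse of this automorphism makes it colourful. Hence $q'$, and so $q$, has a solution exactly when $G$ has an $n$-clique.
\end{proof}

\section{Forbidden Jigsaws for Tame Queries}\label{sec:main}

We now show that, for tame classes, jigsaws are the only obstruction to fixed-parameter tractability.

\begin{theorem}\label{thm:main}
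Let $\cQ$ be a recursively enumerable tame class. If the cores of $\cQ$ have bounded submodular width, then $\pBCQ(\cQ)$ is fixed-parameter tractable. Otherwise it is $\Wone$-hard.

If $\cQ$ also has bounded degeneracy and $\FPT\neq\Wone$, then the following are equivalent:
\begin{enumerate}
\item $\BCQ(\cQ)$ is tractable;
\item $\pBCQ(\cQ)$ is fixed-parameter tractable;
\item the cores of $\cQ$ have bounded hyperclosure width.
\end{enumerate}
\end{theorem}

\subsection{The Structure of Tame Queries without Large Jigsaws}

\begin{theorem}\label{thm:excl}
Let $q$ be a $c$-tame query of degeneracy $g$ that has no $n$-jigsaw. Then
\[
\subw(q)=O(c^2n^6)\qquad\text{and}\qquad\hcw(q)=O(c^2n^6+gn^4).
\]
\end{theorem}

The proof has three steps. We find weightings that make channels expensive, round them to balanced separators, and assemble the separators into a decomposition.

For a weighting $y$ of the atoms, the \emph{weight} of a channel is the total weight of the atoms that meet it. Let $\dist_y(A,B)$ be the least weight of a channel met by both $A$ and $B$, or $\infty$ if there is none. Note that $\dist_y(A,A)$ may be positive.

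\begin{lemma}\label{lem:flow}
Suppose that $q$ has no $n$-jigsaw, and let $\gamma$ be a probability distribution on its atoms. There is a weighting $y$ with $|y|\leq1280n^2$ such that independent samples $A,B$ from $\gamma$ satisfy $\dist_y(A,B)<10$ with probability less than $14/15$.
\end{lemma}
\begin{proof}
Consider the triples $(A,B,X)$ in which $X$ is a channel met by $A$ and $B$. A \emph{flow} is a weighting $F$ of these triples with $\sum_XF(A,B,X)\leq\gamma(A)\gamma(B)$ for all $A,B$. The \emph{load} of an atom is the total weight of the triples whose channel it meets. The \emph{outflow} of $A$ is the total weight of the triples that start with $A$. Let $\varepsilon=1/(8n^2)$, and maximise $|F|$ subject to all loads being at most $\varepsilon$.

Suppose that the maximum is less than $7/8$. By linear programming duality there is a weighting $y$ with
\[
\varepsilon|y|+\mathbb{E}\bigl[\max(0,\,1-\dist_y(A,B))\bigr]<7/8 .
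\]
Then $|y|<8n^2$ and $\Pr[\dist_y(A,B)<1/16]<14/15$, so $160y$ is as required. It remains to construct an $n$-jigsaw from a flow of weight at least $7/8$.

\emph{Choosing the atoms.} We proceed in rounds. A round begins by deleting the entire outflow of each atom $A$ whose outflow is less than $\frac23\gamma(A)$. Let $F$ be the resulting flow and $\Lambda$ its largest load. As long as some atom has load at least $\Lambda/2$ in what remains, split off a subflow of weight exactly $\Lambda/2$ all of whose channels meet that atom. If $n^2$ subflows are obtained, stop. Otherwise discard the subflows and begin a new round with the remainder.

The value of $\Lambda$ at least halves from one round to the next. The discarded subflows therefore have total weight at most $n^2\varepsilon=1/8$. An atom $A$ whose outflow is deleted was already missing more than $\frac13\gamma(A)$, through the initial deficit or through discarding. Hence the weight missing from a full unit of flow never exceeds $3(\frac18+\frac18)=\frac34$. It follows that $\Lambda\geq1/(4|q|)$ in every round, where $|q|$ is the number of atoms, and so the process stops.

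In the last round we have subflows $F_p$ for $p\in[n]^2$, each of weight $\Lambda/2$, with $\sum_pF_p\leq F$. All channels of $F_p$ are met by one atom $T_p$.

\emph{Choosing the channels.} We route through a random intermediate atom, in the manner of Valiant and Brebner~\cite{VB81}. For an atom $A$ of positive outflow put $\psi_A(B)=\sum_XF(A,B,X)/\gamma(A)$. Then $\psi_A\leq\gamma$ and $|\psi_A|\geq2/3$. Thus $|\min(\psi_A,\psi_{A'})|\geq1/3$ for any two such atoms.

For a link $\{p,p'\}$, draw triples $(A,\cdot,X)$ and $(A',\cdot,X')$ with probabilities proportional to $F_p$ and $F_{p'}$. Next draw $B$ proportionally to $\min(\psi_A,\psi_{A'})$. Finally draw $Y$ and $Y'$ proportionally to $F(A,B,\cdot)$ and $F(A',B,\cdot)$. The union $X\cup Y\cup Y'\cup X'$ is a channel met by $T_p$ and $T_{p'}$.

Fix an atom $E$. We charge $X$ and $Y$ to the cell $p$, and $X'$ and $Y'$ to $p'$. First take only one link at each cell. Summed over all cells, the probability that $E$ meets $X$ is at most $(2/\Lambda)\Lambda=2$. Summed over all cells, the probability of drawing a given $A$ is at most $2\gamma(A)/\Lambda$. Given $A$, the probability of drawing $(B,Y)$ is at most $3F(A,B,Y)/\gamma(A)$. The probabilities that $E$ meets $Y$ therefore sum to at most $(6/\Lambda)\Lambda=6$. Every cell lies in at most four links, so the expected number of links whose channel meets $E$ is at most $4(2+6)=32$.

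We have found a distribution on channels for each link, subject to linear inequalities with integer coefficients. These inequalities also have a rational solution. Clearing denominators gives $s$ channels for each link, and thus an $n$-jigsaw.
\end{proof}

We treat both width parameters together by isolating what we need from the function that measures bags. For a weighting $\mu$ of the atoms and a set $K$ of variables, let $\mu[K]$ be the total weight of the atoms that meet $K$.

\begin{definition}\label{def:cost}
A \emph{cost function} is a monotone subadditive function $f$ on sets of variables such that
\begin{enumerate}
\item $f(\emptyset)=0$, $f(\vars(A))\leq1$ for every atom $A$, and $f(\cl(X))=f(X)$;
\item for every $W$ there is a weighting $\mu$ of the atoms with $|\mu|=f(W)$ such that
\[
f(S\cup(W\cap K))\leq f(S)+\mu[K]
\]
for every set $S$ and every component $K$ of $q-S$.
\end{enumerate}
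\end{definition}

Let $b$ be an admissible polymatroid. In a sequence of distinct variables, the \emph{price} of $v$ is $b(v\mid P)$, where $P$ is the set of neighbours of $v$ that precede it. Following Marx~\cite{Marx13}, let $b^*(X)$ be the least total price of a sequence that contains all of $X$. The next three lemmas are proved in the appendix.

\begin{lemma}\label{lem:cost}
Both $\gen$ and $b^*$ are cost functions, and $b\leq b^*$.
\end{lemma}

\begin{lemma}\label{lem:interval}
Let $y$ be a weighting of the atoms. Suppose that some of the variables $v$ are given closed intervals $I_v$ of length $y[\{v\}]$, and that the intervals of neighbours intersect. Choose $r$ uniformly from an interval of length $1$, and let $V_r=\{v: r\in I_v\}$. Then $\mathbb{E}\,b^*(V_r)\leq12|y|$. If $q$ has degeneracy $g$, then also $\mathbb{E}\gen(V_r)\leq6g|y|$.
\end{lemma}

\begin{lemma}\label{lem:decomp}
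Let $f$ be a cost function. Suppose that for every weighting $\mu$ of the atoms there is a set $S$ with $f(S)\leq a$ such that $\mu[K]\leq\frac{29}{30}|\mu|$ for every component $K$ of $q-S$. Then the $f$-width of $q$ is at most $31(a+1)$.
\end{lemma}

\paragraph{The network of a tame query.}
Fix a $c$-tame query $q$ and a weighting $y$ of its atoms with $|y|\leq k$, where $k\geq1$. The \emph{nodes} of the network are the atoms, the sources and the shared variables. Wires are not nodes. An atom is \emph{adjacent} to the variable nodes that it contains, and to the atoms with which it has a wire in common. In addition there are the following \emph{arcs}:
\begin{itemize}
\item $v\to A$ for every variable node $v\in\key(A)$;
\item $A\to v$ for every shared variable $v\in\dep(A)$;
\item $A\to B$ whenever $\dep(A)\cap\key(B)$ contains a wire;
\item a loop $v\to v$ at every source.
\end{itemize}
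Apart from the loops, arcs join adjacent nodes. A non-empty set $P$ of nodes is \emph{grounded} if it is connected under adjacency and each of its nodes has an in-neighbour in $P$. The set $P$ \emph{sees} an atom if it contains that atom or one of its variables. Let $\omega(P)$ be the total weight of the atoms that $P$ sees. The function $\omega$ is monotone and subadditive. We write $w(x)=\omega(\{x\})$.

\begin{lemma}\label{lem:grounded}
Let $P$ be grounded. Adding an atom that $P$ sees keeps it grounded and does not change $\omega(P)$. Moreover, $\dist_y(A,B)\leq\omega(P)$ for all atoms $A,B\in P$.
\end{lemma}
\begin{proof}
Let $A\notin P$ contain a variable $v\in P$. If $v$ were in $\dep(A)$, then by tameness $A$ would be the only in-neighbour of $v$ and would belong to $P$. So $v\in\key(A)$, and $v\to A$ is an arc. This gives the first claim.

We may now assume that $P$ contains all atoms that it sees. Let $X$ consist of the variable nodes in $P$ and the wires all of whose atoms are in $P$. Every atom that meets $X$ is in $P$. Every atom in $P$ has a key variable in $X$, supplied by an arc that enters it from $P$. Each adjacency within $P$ is witnessed by a variable of $X$, so $X$ is connected. Thus $X$ is a channel of weight $\omega(P)$ that is met by all atoms of $P$.
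\end{proof}

For a set $U$ of nodes, let $\delta_U(x)$ be the least value of $\omega(P)$ over the grounded sets $P$ that contain $x$ and intersect $U$. As usual, an empty minimum is $\infty$. For a connected set $K$ of variables, let $\widehat K$ consist of the atoms that meet $K$ and the variable nodes in $K$. This set is connected in the network.

In the remainder of this subsection, either $f=b^*$ for an admissible $b$ and $h=12$, or $f=\gen$ and $h=6g$.

\begin{lemma}\label{lem:cut}
For every set $U$ of nodes and every $\rho\geq0$, there are $r\in[\rho,\rho+1]$ and a set $S$ of variables with $f(S)=O(c^2k^2+hk)$ that have the following property. Let $K$ be a connected set disjoint from $S$. If $\widehat K$ contains a node of $U$, or a node with $\delta_U\leq r$, then $\delta_U\leq r$ on all of $\widehat K$.
\end{lemma}

The function $\delta_U$ may jump arbitrarily between adjacent nodes, so the boundary of a ball need not have small weight. We therefore enlarge the boundary backwards along the arcs, to a set that is determined by a few of its nodes.

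\begin{proof}
Write $\delta=\delta_U$. Put $\lambda_0(z)=0$ for $z\in U$. For other nodes $z$, let $\lambda_0(z)$ be the least value of $\delta$ on a node adjacent to $z$. Define
\[
\lambda(x)=\min\bigl\{w(x_1)+\dots+w(x_j)+\lambda_0(x_j)\ :\ j\geq0,\ x=x_0\to x_1\to\dots\to x_j\bigr\}.
\]
For every arc $u\to x$ we have
\begin{equation}\label{eq:arc}
\delta(x)\leq\delta(u)+w(x)\qquad\text{and}\qquad\lambda(u)\leq\lambda(x)+w(x).
\end{equation}
The first inequality follows by adding $x$ to a grounded set, and the second by prefixing the arc to a walk. If $x$ lies on a directed cycle $O$, possibly a loop, then
\begin{equation}\label{eq:cycle}
\delta(x)\leq\lambda(x)+\sum_{z\in O}w(z).
\end{equation}
To see this, take the union of $O$ and a walk that attains $\lambda(x)$. It is grounded. If the walk does not end in $U$, add a grounded set that attains $\lambda_0$ at its last node.

Choose $r$ uniformly from $[\rho,\rho+1]$ and let
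\[
R=\{x:\lambda(x)\leq r<\delta(x)\}.
\]
Call a node \emph{ordinary} if it is not a source. By tameness, the values $w(x)$ of the ordinary nodes sum to at most $(c+1)k$. We bound three quantities.

\emph{Entrances.} An entrance is a node $x\in R$ with an in-neighbour $u\notin R$. It is necessarily ordinary. If $\delta(u)\leq r$, then \eqref{eq:arc} gives $\delta(x)-w(x)\leq r<\delta(x)$. Otherwise $\lambda(u)>r$, and \eqref{eq:arc} gives $\lambda(x)\leq r<\lambda(x)+w(x)$. So $x$ is an entrance with probability at most $2w(x)$. The expected number of entrances is at most $2(c+1)k$.

\emph{Cycles.} Give each ordinary node $x\in R$ the weight
\[
\xi(x)=\frac{w(x)}{\delta(x)-\lambda(x)},
\]
read as $0$ if $\delta(x)=\infty$. The probability that $x\in R$ is at most the denominator, so $\mathbb{E}|\xi|\leq(c+1)k$. Let $O$ be a directed cycle of ordinary nodes in $R$. By \eqref{eq:cycle}, all its denominators are positive and at most $\sum_{z\in O}w(z)$. Hence $O$ has $\xi$-weight at least $1$.

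\emph{Sources.} Give each source $v$ with $\delta(v)<\infty$ the interval $I_v=[\delta(v)-w(v),\delta(v)]$. By \eqref{eq:cycle} applied to the loop, every source in $R$ lies in $V_r=\{v:r\in I_v\}$. Suppose that two of these sources $u,v$ occur in a common atom. Adding that atom and $v$ to a grounded set for $u$ shows that $\delta(v)\leq\delta(u)+w(v)$. The same holds with $u$ and $v$ exchanged, so $I_u$ and $I_v$ intersect. Lemma~\ref{lem:interval} gives $\mathbb{E}f(V_r)\leq hk$.

Fix $r$ so that each of the three quantities is at most four times the bound on its expectation. By Proposition~\ref{prop:fvs}, there is a set $Z$ of $O(c^2k^2)$ ordinary nodes that contains all entrances and meets all directed cycles of ordinary nodes in $R$. Let $S$ be the closure of $V_r$ together with the variables in $Z$ and the variables of the atoms in $Z$. Then $f(S)\leq f(V_r)+|Z|=O(c^2k^2+hk)$.

Call a node \emph{determined} if it is a variable in $S$ or an atom whose variables all lie in $S$. We claim that every node of $R$ is determined. This is clear for sources and for nodes of $Z$. The other nodes of $R$ induce an acyclic digraph and have all their in-neighbours in $R$. By induction along a topological order, it suffices to show that an ordinary node is determined once its in-neighbours are. A shared variable belongs to the atom that is its in-neighbour. For an atom $A$, every key variable is either an in-neighbour or a wire. In the second case it lies in $\dep(B)$ for its other atom $B$, and $B\to A$. So $\key(A)\subseteq S$, and hence $\vars(A)\subseteq S$. This proves the claim.

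If $K$ is disjoint from $S$, then no node of $\widehat K$ is determined, so $\widehat K$ is disjoint from $R$. Consider a node of $\widehat K$ that lies in $U$ or is adjacent to a node with $\delta\leq r$. It has $\lambda\leq r$, and as it is not in $R$, it has $\delta\leq r$. The lemma follows because $\widehat K$ is connected.
\end{proof}

\begin{lemma}\label{lem:diameter}
There is a set $S$ with $f(S)=O(c^2k^3+hk^2)$ such that $\dist_y(A,B)\leq9$ whenever $A$ and $B$ meet the same component of $q-S$.
\end{lemma}
\begin{proof}
Call a grounded set $P$ \emph{medium} if $1\leq\omega(P)\leq2$. Choose a maximal family $P_1,\dots,P_j$ of medium sets no two of which see a common atom. Then $j\leq k$. Pick a node $x_i\in P_i$ for each $i$. Apply Lemma~\ref{lem:cut} once with $U$ the set of all nodes and $\rho=0$. Apply it also for each $i$ with $U=\{x_i\}$ and $\rho=4$. Let $S$ be the union of the resulting sets, of which there are at most $k+1$.

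Suppose that $A$ and $B$ meet a component $K$ of $q-S$ and that $\dist_y(A,B)>9$. By the first application, every node of $\widehat K$ lies in a grounded set with $\omega\leq1$. Follow a path from $A$ to $B$ in $\widehat K$ and accumulate these sets. Every partial union is grounded, and each step raises $\omega$ by at most $1$. The full union has $\omega>9$ by Lemma~\ref{lem:grounded}. So some partial union is a medium set that contains $A$.

By maximality, this set and some $P_i$ see a common atom. Together with that atom they form a grounded set with $\omega\leq4$. Thus $\delta_{\{x_i\}}(A)\leq4$, and the application of Lemma~\ref{lem:cut} to $x_i$ gives $\delta_{\{x_i\}}(B)\leq5$. The union of the two witnesses is grounded, contains $A$ and $B$, and has $\omega\leq9$. This contradicts Lemma~\ref{lem:grounded}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:excl}]
We verify the hypothesis of Lemma~\ref{lem:decomp}, which is trivial for $\mu=0$. Otherwise, apply Lemma~\ref{lem:flow} to $\gamma=\mu/|\mu|$, and then Lemma~\ref{lem:diameter} with $k=1280n^2$. For every component $K$ of $q-S$ we obtain
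\[
\gamma[K]^2\leq\Pr[\dist_y(A,B)\leq9]<14/15<(29/30)^2 .
\]
The $f$-width of $q$ is therefore $O(c^2n^6+hn^4)$. With $f=\gen$ this is the bound on $\hcw(q)$. With $f=b^*\geq b$ it bounds the $b$-width for every admissible $b$, and hence bounds $\subw(q)$.
\end{proof}

\subsection{From Jigsaws to the Characterisation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If the cores have bounded submodular width, compute the core by brute force and apply Proposition~\ref{prop:panda}. This is a fixed-parameter algorithm, since $(\log N)^{\phi(q)}\leq\phi'(q)N$ for a computable $\phi'$. Otherwise, as the cores form a tame class, Theorem~\ref{thm:excl} shows that they contain $n$-jigsaws for all $n$. Theorem~\ref{thm:hard} then gives $\Wone$-hardness.

Now let the degeneracy be bounded. Statement 3 implies statement 1 by Proposition~\ref{prop:ptime}, and statement 1 implies statement 2. If statement 3 fails, the second bound in Theorem~\ref{thm:excl} provides $n$-jigsaws for all $n$. The problem is then $\Wone$-hard, so statement 2 fails.
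\end{proof}

\subsection{To Queries with Function Symbols}

A \emph{term query} is a conjunction of relational atoms, without equality, whose arguments are terms built from variables and function symbols. Terms may be nested to any depth. Such a query is evaluated in a finite structure whose functions are given by tables.

The \emph{flattening} of a term query has one variable for each distinct subterm. Besides the relational atoms, it has an atom $R_F(t_1,\dots,t_j,t)$ for each subterm $t=F(t_1,\dots,t_j)$. The first $j$ positions of $R_F$ form its key. The other relations have no key constraint.

\begin{corollary}
Assume $\FPT\neq\Wone$. Consider a recursively enumerable class of term queries whose relation and function symbols have bounded arity. Its evaluation problem is tractable if and only if it is fixed-parameter tractable, and this holds if and only if the cores of the flattenings have bounded hyperclosure width.
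\end{corollary}
\begin{proof}
The flattenings are legal, and each variable is dependent in at most one atom. As the arity is bounded, they form a tame class of bounded degeneracy. A structure becomes a legal database when its functions are replaced by their graphs. Conversely, a legal database defines partial functions. Add an element that occurs in no relation, and let it be the value of all undefined entries, including those in which it is an argument. The tables have polynomial size. Both translations preserve the existence of a solution, so Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Counting}

As in the theorem of Dalmau and Jonsson~\cite{DJ04}, the complexity of counting all solutions depends on the queries themselves and not on their cores.

\begin{theorem}\label{thm:count}
Assume $\FPT\neq\#\Wone$, and let $\cQ$ be a recursively enumerable tame class of bounded degeneracy. The following are equivalent:
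\begin{enumerate}
\item solutions of queries in $\cQ$ over legal databases can be counted in polynomial time;
\item this counting problem is fixed-parameter tractable;
\item $\cQ$ has bounded hyperclosure width.
\end{enumerate}
\end{theorem}

The proof combines Theorem~\ref{thm:excl} with the bijection in Lemma~\ref{lem:database}. It is given in the appendix.

\section{On Degree 3}\label{sec:three}

Without keys, the characterisation for degree 2 extends to every bounded degree~\cite{Lan26}. With keys, two of our results already fail at degree 3.

\begin{theorem}\label{thm:three}
There are computable sequences $(q_\ell)_{\ell\geq2}$ and $(q'_\ell)_{\ell\geq2}$ of self-join-free queries of degree 3, with unbounded arity, such that:
\begin{enumerate}
\item no $q_\ell$ has an $n$-jigsaw with $n>160$, but $\subw(q_\ell)\geq\ell/2$ and $\pBCQ(\{q_\ell\}_\ell)$ is $\Wone$-hard;
\item $\hcw(q'_\ell)\geq\ell/2$, but $\BCQ(\{q'_\ell\}_\ell)$ is tractable.
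\end{enumerate}
\end{theorem}

Both sequences are built from acyclic circuits. Each \emph{gate} is an atom with its own relation symbol, and there are three kinds.
\begin{itemize}
\item An \emph{input gate} has no parents. Its key is one variable that occurs nowhere else.
\item A \emph{function gate} has two parents. Its key consists of two variables, one in common with each parent.
\item A \emph{meet gate} has two parents. Its key is one variable that it has in common with both.
\end{itemize}
All these key variables are distinct, and they are non-key variables of the parents that contain them. There are no other variables, so the degree is at most 3.

A channel met by a function gate is also met by one of its parents. A channel met by a meet gate is met by both parents. The variables of a meet gate lie in the closure of the variables of either parent. The \emph{meet} of a list of gates is the last gate in a new chain of meet gates that combines the list from left to right. A \emph{test gate} is a function gate without children.

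The first construction repeatedly applies a code in which any two shares determine the message. Such codes also separate the colouring bound of~\cite{GLVV12} from the true output size. Here we arrange them so that no part of the query contains a large jigsaw.

\begin{proof}[Proof of Theorem~\ref{thm:three}(1)]
Let $M=2\ell$. For $j\leq\ell$ we define a circuit $C_j$ with $j$ output gates. The circuit $C_1$ is a single input gate. To build $C_{j+1}$, take a \emph{main} copy of $C_j$ with outputs $o_1,\dots,o_j$, and $M$ \emph{side} copies with outputs $o^i_1,\dots,o^i_j$ for $i\in[M]$. Add the following \emph{new} gates.
\begin{itemize}
\item An input gate $z$.
\item For $t<j$, the meet of $o_t,o^1_t,\dots,o^M_t$. This is output $t$.
\item For $i\in[M]$, a function gate with parents $o_j$ and $z$, and the meet $a_i$ of this gate and $o^i_j$.
\item For $i<i'$, two function gates $u_{ii'}$ and $u'_{ii'}$, each with parents $a_i$ and $a_{i'}$. The meet of all $u_{ii'}$ is output $j$, and the meet of all $u'_{ii'}$ is output $j+1$.
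\end{itemize}
The query $q_\ell$ is $C_\ell$ with a test gate for every pair of outputs.

\emph{Hardness and width.} Let $\pi>M$ be a prime. Input gates and meet gates copy their key value in $\mathbb{F}_\pi$ to all their other variables. A function gate writes a linear function of its two key values to all its other variables. For the gate above $a_i$, this function is $(x,x')\mapsto x+ix'$. The gates $u_{ii'}$ and $u'_{ii'}$ recover $x$ and $x'$, respectively, from $x+ix'$ and $x+i'x'$. These relations are legal and have at most $\pi^2$ facts each.

The variables of $C_j$ can be assigned linear forms in $x_1,\dots,x_j$ so that all gates are satisfied and output $t$ carries $x_t$. For the inductive step, the main copy carries $(x_1,\dots,x_j)$, the gate $z$ carries $x_{j+1}$, and side copy $i$ carries $(x_1,\dots,x_{j-1},x_j+ix_{j+1})$.

Given a graph $G$, choose $\pi=O(|V(G)|+M)$ large enough to regard $V(G)$ as a subset of $\mathbb{F}_\pi$. Let the test gates accept exactly the pairs of adjacent vertices. Then $q_\ell$ has a solution if and only if $G$ has an $\ell$-clique, which proves $\Wone$-hardness. Furthermore, half the rank of the linear forms is an admissible polymatroid. By (H) and the test gates, some bag contains a variable of each output gate. So $\subw(q_\ell)\geq\ell/2$.

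\emph{No large jigsaw.} Define a weighting of total weight $1$ on every copy of $C_j$. On $C_1$ it is concentrated on the only gate, and on $C_{j+1}$ it is the average of the weightings of the side copies. Consider a channel met by an output of $C_{j+1}$. If this is output $t<j$, the channel is met by an output of every side copy. Otherwise it is met by $a_i$ or $a_{i'}$ for every pair $i<i'$, and hence by an output of all side copies but at most one. By induction, a channel met by an output of any copy of $C_j$ has weight at least $(1-1/M)^{j-1}\geq1/2$ in the weighting of that copy.

Let $b$ be the polymatroid of an $n$-jigsaw in $q_\ell$. Under each of these weightings, the weights of all channels $X_{e,t}$ sum to at most $32s$. Hence $b$ is at most $2$ on the variables of all outputs of any one copy.

We now arrange the gates in a tree of bags. A copy of $C_1$ has one \emph{central} bag, which holds its gate. A copy of $C_{j+1}$ has a central bag that holds its new gates and the outputs of its main copy. This bag is adjacent to the central bag of the main copy. For each side copy there is a further bag, placed between the two central bags. It holds the gates of the central bag of $C_{j+1}$ and the outputs of that side copy. Finally, a bag holding the test gates and the outputs of $C_\ell$ is attached to the central bag of $C_\ell$.

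The bags that hold a given gate form a subtree, and every gate lies in a bag together with its parents. Replacing gates by their variables therefore gives a tree decomposition. Each bag lies in the closure of the outputs of at most two copies and one input gate. So the $b$-width is at most $5$, and Lemma~\ref{lem:converse} gives $n\leq160$.
\end{proof}

The second construction uses the set system with which Grohe and Marx~\cite{GM14} separate fractional from integral edge covers.

\begin{proof}[Proof of Theorem~\ref{thm:three}(2)]
We define circuits $C'_j$ with sets of outputs $O_j$. The circuit $C'_1$ is a single input gate, which is its output. To build $C'_{j+1}$, add input gates $z,z_1,\dots,z_{2\ell}$ to $C'_j$. For every $o\in O_j\cup\{z\}$ and every $J\subseteq[2\ell]$ of size $\ell$, add the meet of the list consisting of $o$ followed by the gates $z_i$ with $i\in J$. These meets form $O_{j+1}$. The query $q'_\ell$ is $C'_\ell$ with a test gate for every pair of outputs.

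\emph{Tractability.} Let the database have $N$ facts, and let $\Pi_j$ be the projection of the solutions of $C'_j$ to $\vars(O_j)$. Then $|\Pi_1|\leq N$. Each variable in $\vars(O_{j+1})$ is determined by the fact chosen for $z_i$, for $\ell$ of the $2\ell$ indices $i$. The projection of $\Pi_{j+1}$ to the variables determined by one $z_i$ has at most $N$ elements. Shearer's projection inequality~\cite{CGFS86} gives $|\Pi_{j+1}|^\ell\leq N^{2\ell}$, so $|\Pi_{j+1}|\leq N^2$.

To compute $\Pi_{j+1}$, try every member of $\Pi_j$ and every fact for $z$. Evaluate the new chains by key lookups, and check separately for each $z_i$ that it has a matching fact. At the end, check the test gates on $\Pi_\ell$. All this takes polynomial time.

\emph{Width.} By (H), every tree decomposition has a bag that contains a variable of each gate in $O_\ell$. Suppose that this bag lies in the closure of fewer than $\ell/2$ atoms. Replace each test gate among them by its two parents. This gives a set $Z$ of fewer than $\ell$ gates, none of them a test gate, with the bag inside $\cl(\vars(Z))$.

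Let the \emph{known} gates form the least superset of $Z$ that contains every meet gate with a known parent and every test gate with two known parents. The variables of the known gates form a closed set, which therefore contains the bag.

We claim that if $Z$ has fewer than $j$ gates in $C'_j$, then some gate of $O_j$ is not known. This is clear for $j=1$. For the step to $j+1$, either $Z$ has fewer than $j$ gates in $C'_j$, or $z\notin Z$. In both cases some $o\in O_j\cup\{z\}$ is not known. At least $\ell+1$ of the gates $z_i$ lie outside $Z$, so at least $\ell+1$ sets $J$ use only such gates. Their chains from $o$ are disjoint, so one of them avoids $Z$. Its last gate is not known, which proves the claim.

Hence some $o\in O_\ell$ is not known. Its parents and its test gates are then not known either. So no variable of $o$ lies in the bag, a contradiction.
\end{proof}

\section{Conclusion \& Outlook}\label{sec:conc}

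We have shown that for tame classes, and in particular for non-key degree 2, jigsaws remain the obstruction to efficient query answering when the database satisfies primary keys. Under the usual complexity assumption and for recursively enumerable classes, PANDA applied to the core covers every fixed-parameter tractable tame class. If the degeneracy is bounded as well, hyperclosure width of the cores describes every tractable one.

Our results do not classify the classes that are not tame. Theorem~\ref{thm:three} indicates what a classification for degree 3 would have to handle. Its lower bounds must cover reductions that encode values as well as copy them, and its algorithms must use size bounds that do not come from a few determining atoms. We also have not addressed relations with several keys. Finally, the exponent in Theorem~\ref{thm:excl} is unlikely to be optimal, and it would be useful to know its true value.

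\appendix

\section{Additional Details for Section~\ref{sec:prelim}}

\begin{proof}[Proof of Proposition~\ref{prop:ptime}]
Let $k$ bound the width of the cores, and let $(q,D)$ be an instance. For each set $Z$ of at most $k$ atoms of $q$, let $\Pi_Z$ be the set of assignments to $\cl(\vars(Z))$ that satisfy all atoms whose variables lie in this set. Since $D$ is legal, such an assignment is determined by the facts chosen for $Z$. Thus $\Pi_Z$ has polynomial size and can be computed by key lookups.

Repeatedly delete an assignment from $\Pi_Z$ if, for some $Z'$, it agrees with no member of $\Pi_{Z'}$ on their common variables. Accept if no set is empty at the end. The restrictions of a solution are never deleted, so positive instances are accepted.

Conversely, suppose that the algorithm accepts. Take a decomposition of the core of width at most $k$. Each bag lies in $\cl(\vars(Z))$ for some $Z$ as above, since closures in the core are contained in closures in $q$. Choose surviving assignments for these sets from the root downwards, each agreeing with its parent. Their restrictions to the bags combine to a solution of the core. Hence $q$ has a solution.
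\end{proof}

\section{Additional Details for Section~\ref{sec:main}}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
For $\gen$, only the second condition of Definition~\ref{def:cost} needs an argument. Let $Z$ and $Z'$ attain $\gen(W)$ and $\gen(S)$, and let $\mu$ be the indicator function of $Z$. Let $Z_K$ consist of the atoms in $Z$ that meet $K$. It suffices to show that
\[
\cl(\vars(Z))\cap K\subseteq\cl(\vars(Z'\cup Z_K)).
\]
We use induction along the computation of $\cl(\vars(Z))$. A variable of $\vars(Z)\cap K$ belongs to an atom of $Z_K$. Suppose that $v\in K$ is added because of an atom $A$. Then $\key(A)\subseteq K\cup S$, and all its variables were added earlier. They lie in the right-hand side, and hence so does $v$.

For $b^*$, submodularity shows that the price of a variable cannot rise when more variables precede it. Monotonicity is immediate. Concatenating two sequences and dropping repetitions proves subadditivity. The price of $v$ is at least its marginal value with respect to all preceding variables, and these marginal values telescope. So $b\leq b^*$.

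Listing the variables of an atom $A$ costs $b(\vars(A))\leq1$. Once $\key(A)$ has been listed, the variables of $\dep(A)$ can be appended at price $0$. So $b^*(\cl(X))=b^*(X)$.

For the second condition, take an optimal sequence $\sigma$ for $W$. Define $\mu$ by placing the price of each variable on one atom that contains it. Given $S$ and $K$, take an optimal sequence for $S$ and append, in the order of $\sigma$, those variables of $\sigma$ that lie in $K$ and have not yet been listed. All their neighbours lie in $K\cup S$. Each of them is therefore preceded by every neighbour that preceded it in $\sigma$, and their total price is at most $\mu[K]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:interval}]
Write $w(v)=y[\{v\}]$. Intervals of length $0$ contain $r$ with probability $0$ and can be ignored.

For $b^*$ we use two shifted dyadic grids. At level $j\in\mathbb{Z}$, the first grid cuts the real line at the points of $2^{-j}\mathbb{Z}$, and the second at the points of $2^{-j}(\mathbb{Z}+(-1)^j/3)$. In each grid, level $j+1$ refines level $j$. So two open cells of the same grid are nested or disjoint.

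Given $v$, choose $j$ with $3w(v)<2^{-j}\leq6w(v)$. At this level, cut points of different grids are more than $w(v)$ apart. Hence $I_v$ lies in an open cell $J_v$ of one of the grids, of length at most $6w(v)$. This divides the variables into two classes.

Order one class by non-increasing length of $J_v$, and let $\pi(v)$ be the price of $v$ in this sequence. If $u$ is an earlier neighbour of $v$, then $J_u$ intersects $J_v$ and therefore contains it. So in the subsequence of variables with $r\in J_v$, every variable keeps its price. By submodularity, the prices of the members of the class in any one atom $A$ sum to at most $b(\vars(A))\leq1$. The expected total price of the subsequence is thus at most
\[
\sum_v6w(v)\pi(v)=6\sum_Ay(A)\sum_{v\in\vars(A)}\pi(v)\leq6|y|,
\]
where $v$ ranges over the class. Adding the two classes gives the first bound.

For $\gen$, let $y(e)$ be the total weight of the atoms with variable set $e$. The intervals of the variables in $e$ intersect pairwise and so have a common point $t_e$. Orient the incidence graph so that all out-degrees are at most $g$.

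First consider the variables $v$ that receive at least half of $w(v)$ from edges pointing to $v$. Their values $w(v)$ sum to at most $2g|y|$. So $V_r$ contains at most $2g|y|$ of them in expectation, and we cover each by one atom.

Every other variable $v$ points to an edge $e$ with $y(e)\geq w(v)/(2g)$. If $v\in V_r$, then $|r-t_e|\leq2g\,y(e)$. The expected number of edges that satisfy this inequality is at most $4g|y|$, and these edges cover the rest of $V_r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
Let $m=30(a+1)$. For a set $C$ of variables, let $\partial C$ be the set of its neighbours outside $C$. We prove the following by induction on $|C|$. If $C$ is non-empty and connected and $f(\partial C)\leq m$, then the atoms that meet $C$ have a tree decomposition of $f$-width at most $31(a+1)$ whose root bag contains $\partial C$. Applying this to the components of $q$ proves the lemma.

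Pick $v\in C$ and let $W=\partial C\cup\{v\}$, so that $f(W)\leq m+1$. Let $\mu$ be the weighting that Definition~\ref{def:cost} provides for $W$, and let $S$ be the separator for $\mu$. The root bag is $W\cup(S\cap C)$. Its cost is at most $m+1+a=31(a+1)$.

Let $C'$ be a component of what remains of $C$ after removing this bag. It lies in a component $K$ of $q-S$, and $\partial C'\subseteq S\cup(W\cap K)$. Hence
\[
f(\partial C')\leq a+\tfrac{29}{30}(m+1)\leq m .
\]
Since $v\notin C'$, the induction hypothesis applies to $C'$. Attach the resulting decompositions to the root.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Suppose that $\hcw(q)\leq k$ for all $q\in\cQ$. For every weighting $\mu$ of the atoms, a centroid bag of an optimal decomposition leaves only components $K$ with $\mu[K]\leq|\mu|/2$. The same is true of every superset of this bag. We can therefore find such a separator of the form $\cl(\vars(Z))$, with $|Z|\leq k$, by trying all $Z$.

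Now follow the proof of Lemma~\ref{lem:decomp} with $f=\gen$ and $a=k$. Maintain an explicit set of at most $m$ atoms whose closure contains $\partial C$. Let $\mu$ be the indicator function of this set together with an atom that contains $v$. The proof of Lemma~\ref{lem:cost} supplies the corresponding set for each $C'$. This computes a decomposition of width at most $31(k+1)$ in polynomial time.

For each bag, project the corresponding set $\Pi_Z$ from the proof of Proposition~\ref{prop:ptime} to that bag. The solutions of $q$ are exactly the tuples in the acyclic join of these relations, and dynamic programming counts them in polynomial time. Thus statement 3 implies statement 1, which implies statement 2.

Suppose that statement 3 fails. By Theorem~\ref{thm:excl}, for every $n$ we can find a query $q\in\cQ$ with an $n$-jigsaw. Given a graph $G$, let $D$ be the database from Lemma~\ref{lem:database}. For $W\subseteq\vars(q)$, let $D_W$ consist of the facts all of whose first components lie in $W$. Each $D_W$ is legal.

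From the numbers of solutions in these databases, inclusion--exclusion gives the number of solutions in $D$ whose first components cover $\vars(q)$. A surjective endomorphism of $q$ is an automorphism. This number is therefore $|\mathrm{Aut}(q)|$ times the number of colourful solutions, and it determines the number of $n$-cliques in $G$. Counting cliques is $\#\Wone$-hard~\cite{FG06}, so statement 2 fails.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ANS17} M.~Abo Khamis, H.~Q. Ngo, and D.~Suciu. What do Shannon-type inequalities, submodular width, and disjunctive Datalog have to do with one another? In \emph{PODS}, 2017.

\bibitem{ANS25} M.~Abo Khamis, H.~Q. Ngo, and D.~Suciu. PANDA: Query evaluation in submodular width. \emph{TheoretiCS}, 2025.

\bibitem{Adler08} I.~Adler. Tree-width and functional dependencies in databases. In \emph{PODS}, 2008.

\bibitem{CCM26} F.~Capelli, N.~Carmeli, and S.~Mengel. Lexicographic direct access with functional dependencies. arXiv:2607.13875, 2026.

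\bibitem{CK18} N.~Carmeli and M.~Kr\"oll. Enumeration complexity of conjunctive queries with functional dependencies. In \emph{ICDT}, 2018. arXiv:1712.07880.

\bibitem{CM77} A.~K. Chandra and P.~M. Merlin. Optimal implementation of conjunctive queries in relational data bases. In \emph{STOC}, 1977.

\bibitem{CD05} H.~Chen and V.~Dalmau. Beyond hypertree width: Decomposition methods without decompositions. In \emph{CP}, 2005.

\bibitem{CGLP20} H.~Chen, G.~Gottlob, M.~Lanzinger, and R.~Pichler. Semantic width and the fixed-parameter tractability of constraint satisfaction problems. In \emph{IJCAI}, 2020.

\bibitem{CGFS86} F.~R.~K. Chung, R.~L. Graham, P.~Frankl, and J.~B. Shearer. Some intersection theorems for ordered sets and graphs. \emph{J. Combin. Theory Ser. A}, 43, 1986.

\bibitem{DJ04} V.~Dalmau and P.~Jonsson. The complexity of counting homomorphisms seen from the other side. \emph{Theoret. Comput. Sci.}, 329, 2004.

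\bibitem{FG06} J.~Flum and M.~Grohe. \emph{Parameterized Complexity Theory}. Springer, 2006.

\bibitem{GLVV12} G.~Gottlob, S.~T. Lee, G.~Valiant, and P.~Valiant. Size and treewidth bounds for conjunctive queries. \emph{J. ACM}, 59(3), 2012.

\bibitem{Grohe07} M.~Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. \emph{J. ACM}, 54(1), 2007.

\bibitem{GM14} M.~Grohe and D.~Marx. Constraint solving via fractional edge covers. \emph{ACM Trans. Algorithms}, 11(1), 2014.

\bibitem{KLSSX24} V.~Korchemna, D.~Lokshtanov, S.~Saurabh, V.~Surianarayanan, and J.~Xue. Efficient approximation of fractional hypertree width. In \emph{FOCS}, 2024.

\bibitem{Lan22} M.~Lanzinger. The complexity of conjunctive queries with degree 2. In \emph{PODS}, 2022. arXiv:2111.11532.

\bibitem{Lan26} M.~Lanzinger. FPT iff PTIME for homomorphism problems on sparse-incidence and bounded-independence patterns. arXiv:2609.21840, 2026.

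\bibitem{FDPC26} \emph{Lower bounds and linear-time dichotomies for conjunctive queries with functional dependencies and partition constraints}. arXiv:2612.07381, 2026.

\bibitem{Marx13} D.~Marx. Tractable hypergraph properties for constraint satisfaction and conjunctive queries. \emph{J. ACM}, 60(6), 2013.

\bibitem{MR26} S.~Mengel and A.~Romashchenko. Size bounds for CQs under acyclic constraints. arXiv:2608.26775, 2026.

\bibitem{Seymour95} P.~D. Seymour. Packing directed circuits fractionally. \emph{Combinatorica}, 15(2), 1995.

\bibitem{VB81} L.~G. Valiant and G.~J. Brebner. Universal schemes for parallel communication. In \emph{STOC}, 1981.

\end{thebibliography}

\end{document}
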